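\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{\operatorname{acc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof That Formal Contracts Mitigate Social Dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish agents in a Markov game can settle on behavior that is bad for all of them. Haupt, Christoffersen, Damani and Hadfield-Menell let one agent first offer a contract of zero-sum reward transfers, which any agent may veto. Their main theorem states that the resulting game has a subgame-perfect equilibrium and that every such equilibrium maximizes welfare. We give a short proof. The proposer collects all rewards and pays each other agent a flat wage, docked for disobeying instructions. Such a contract implements any division of the optimal welfare as its only equilibrium payoff, so the proposer can improve on any inefficient outcome. No calibrated punishment, signing bonus or limiting argument is needed. Like the original proof, ours assumes that a contract passes if every agent strictly prefers it. We show that the statement is false without this assumption.
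\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the question of why the option to sign a contract leads selfish agents to cooperate. Take the Cleanup domain of \citet{hughes}, where apples grow only while somebody does the unrewarded work of cleaning a river. \citet{haupt} resolve such dilemmas by letting one agent propose binding transfers of reward. Their Theorem~1 says that in a fully observable Markov game, with all transfers allowed, every subgame-perfect equilibrium is then socially optimal.

Their proof adds a heavy fine for departing from an optimal policy. The agents still care about apples, so the fine has to outweigh everything a departure could earn, now or later. One also has to ask what happens when several agents depart at once and collect each other's fines.

This article uses a different contract. The proposer buys the orchard and hires the others:
\begin{quote}
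\emph{All rewards go to the proposer. Every other agent receives a flat wage, less one unit in each round in which it disobeys its instructions.}
\end{quote}
An employee has no stake in the apples or in what anybody else does, so it obeys. The proposer receives the welfare minus a constant, so it maximizes welfare.

Figure~\ref{fig:pd} shows the effect on the Prisoner's Dilemma. Under the contract the column player strictly prefers $C$ whatever the row player does, and the row player's best reply is $C$.

\begin{figure}[ht]
\centering
\begin{tabular}{ccc}
\toprule
(a) & $C$ & $D$\\
\midrule
$C$ & $-1,-1$ & $-3,0$\\
$D$ & $0,-3$ & $-2,-2$\\
\bottomrule
\end{tabular}
\qquad\qquad
\begin{tabular}{ccc}
\toprule
(b) & $C$ & $D$\\
\midrule
$C$ & $-1,-1$ & $-1,-2$\\
$D$ & $-2,-1$ & $-2,-2$\\
\bottomrule
\end{tabular}
\caption{(a) The Prisoner's Dilemma. (b) The row player has hired the column player, at a wage of $-1$, to play $C$. The total in each cell is unchanged.}
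\label{fig:pd}
\end{figure}

We make three contributions.
\begin{enumerate}
\item We show that a wage contract makes any given division of the optimal welfare the only equilibrium payoff.
\item We deduce each of the two claims of the optimality theorem in one paragraph.
\item We spell out the conventions that the original statement leaves implicit, and show by example that each is needed.
\end{enumerate}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:proof} contains the proof. Section~\ref{sec:examples} gives the examples. Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:discussion} discusses its limits. The appendix proves the two classical facts that we use.

\section{Formal Contracting}\label{sec:model}

\subsection{Background}

A Fully Observable Markov Game (FOMG) $M=\langle S,s_0,A,T,R,\gamma\rangle$ with $n\ge2$ agents has states $S$, an initial state $s_0$, action profiles $A=A_1\times\dots\times A_n$, transitions $T\colon S\times A\to\Delta(S)$, bounded rewards $R\colon S\times A\to\R^n$, and a discount factor $\gamma\in(0,1)$. The state space may be any measurable space, and functions on it are taken to be measurable. Action sets are finite. This loses nothing, since otherwise the contracting game has no equilibrium at all (Example~\ref{ex:infinite}).

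A policy of agent $j$ is a map $\pi_j\colon S\to\Delta(A_j)$. Under a profile $\pi$, the agent's \emph{value} $V_j^\pi(s)$ is the expectation of $\sum_{t\ge0}\gamma^tR_j(s_t,a_t)$ when play starts at $s$. The \emph{welfare} of $\pi$ is $\sum_jV_j^\pi(s_0)$. We write $W^*$ for its supremum over profiles, and call a profile \emph{jointly optimal} if it attains $W^*$. A profile is a \emph{subgame-perfect equilibrium} (SPE) if no agent can raise its value at any state by changing its policy.

We use two classical facts, neither of which concerns contracts.

\begin{fact}[\citealp{blackwell}]\label{fact:opt}
Some deterministic profile $a^*\colon S\to A$ is jointly optimal.
\end{fact}

\begin{fact}[\citealp{fink,federgruen}]\label{fact:spe}
Every FOMG with a finite or countable state space has an SPE.
\end{fact}

\subsection{The Contracting Augmentation}

The next two definitions are those of \citet{haupt} for the full contract space. We number the agents so that agent~1 proposes.

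\begin{definition}[Contract]
A \emph{contract} is a bounded map $\theta\colon(S\times A)\cup\{\acc\}\to\R^n$ with $\sum_j\theta_j=0$. The game $M+\theta$ is $M$ with rewards $R(s,a)+\theta(s,a)$.
\end{definition}

\begin{definition}[Augmented Game]
In the game $M^{\mathcal C}$, agent~1 offers a contract $\theta$, and then all agents vote on it simultaneously. If all accept, the signing transfer $\theta(\acc)$ is paid, $\theta$ is \emph{in force}, and $M+\theta$ is played from $s_0$. Otherwise the null contract is in force, and $M$ is played from $s_0$. A vote depends on the offer. Later actions depend on the state and on the contract in force. All choices may be random.
\end{definition}

Fix a profile of $M^{\mathcal C}$. Write $U(\theta)\in\R^n$ for the payoffs if $\theta$ is accepted, and $d\in\R^n$ for the payoffs after a rejection.\footnote{Payoffs are measured at the start of play. If the offer and the vote take one period each, $U(\theta)$ is $\theta(\acc)/\gamma$ plus the value vector in $M+\theta$ at $s_0$. The proof is the same if they take no time, and then it also covers $\gamma=0$.} The vector $d$ does not depend on the offer, because every rejection leads to the same state. An offer $\theta$ that passes with probability $p$ yields
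\[
u(\theta)=p\,U(\theta)+(1-p)\,d .
\]

In a simultaneous vote, two agents can each reject a good offer merely because the other does. \citet{haupt} tacitly exclude this when they take their contract to be accepted in every SPE. We need to exclude only the following case.

\begin{definition}[Deadlock]
A profile is \emph{deadlock-free} if every contract $\theta$ with $U_j(\theta)>d_j$ for all $j$ passes with probability one when offered.
\end{definition}

This holds whenever no agent casts a vote that is weakly dominated given $U$ and $d$. It leaves indifferent agents free to vote either way.

\section{Wage Contracts Mitigate Social Dilemmas}\label{sec:proof}

We now prove Theorem~1 of \citet{haupt}.

\begin{theorem}[Optimality of Contracting]\label{thm:main}
Let $M$ be an FOMG.
\begin{enumerate}
\item $M^{\mathcal C}$ has a deadlock-free SPE whenever each $M+\theta$ has an SPE. In particular, it has one whenever $S$ is finite or countable.
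\item In every deadlock-free SPE of $M^{\mathcal C}$, with probability one, the profile played under the contract in force is jointly optimal in $M$. Unless play without a contract is already jointly optimal, the contract in force is almost surely the one that agent~1 offered.
\end{enumerate}
\end{theorem}

The condition in the first claim is necessary, because each $M+\theta$ is a subgame of $M^{\mathcal C}$.

Both claims come from one construction. Take $a^*$ from Fact~\ref{fact:opt}. For $v\in\R^n$ with $\sum_jv_j=W^*$, the \emph{wage contract} $\theta^v$ has no signing transfer and is given by
\[
\theta^v_j(s,a)=(1-\gamma)v_j-R_j(s,a)-\mathbf 1[a_j\ne a_j^*(s)]\quad(j\ne1),
\qquad
\theta^v_1=-\sum_{j\ne1}\theta^v_j .
\]

\begin{lemma}[Wage Contracts]\label{lem:wage}
Every SPE of $M+\theta^v$ has value vector $v$ at $s_0$.
\end{lemma}

\begin{proof}
In each round, agent $j\ne1$ receives $(1-\gamma)v_j$ if it plays $a_j^*(s)$, and one unit less otherwise. Always obeying is worth $v_j$ from every state, while a policy that may disobey at $s$ is worth less from $s$. So in an SPE each $j\neq1$ always obeys, and gets $v_j$ whatever agent~1 does. Agent~1 then gets the welfare minus $\sum_{j\ne1}v_j$. This is at most $v_1$, and agent~1 attains $v_1$ by playing $a_1^*$.
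\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Transfers cancel, so $\sum_jU_j(\theta)$ and $\sum_jd_j$ are the welfare in $M$ of the profiles played with and without $\theta$. Both are at most $W^*$. Also, agent $j$ can secure $d_j$ by rejecting. Hence, when votes are best responses, every offer $\theta$ satisfies
\begin{equation}\label{eq:bounds}
\sum_ju_j(\theta)\le W^*
\qquad\text{and}\qquad
u_j(\theta)\ge d_j\ \text{ for all }j.
\end{equation}

\emph{Claim 1.} We work backwards. In each $M+\theta$, including $M$, let the agents play an SPE; Fact~\ref{fact:spe} supplies one if $S$ is finite or countable. Let agent $j$ accept $\theta$ exactly when $U_j(\theta)\ge d_j$. These votes are deadlock-free, and they are best responses because a vote can only decide between $U_j(\theta)$ and $d_j$. Put $v_j=d_j$ for $j\ne1$ and $v_1=W^*-\sum_{j\ne1}d_j\ge d_1$. By \eqref{eq:bounds}, no offer gives agent~1 more than $v_1$. By Lemma~\ref{lem:wage}, $U(\theta^v)=v$, so $\theta^v$ passes and gives agent~1 exactly $v_1$. Offering it completes an SPE.

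\emph{Claim 2.} Fix a deadlock-free SPE. With probability one, the offer $\theta$ maximizes $u_1$. Suppose that $\sum_ju_j(\theta)<W^*$ for such an offer. Share out the shortfall equally to get $v$ with $\sum_jv_j=W^*$ and
\[
v_j>u_j(\theta)\ge d_j\qquad\text{for all }j.
\]
By Lemma~\ref{lem:wage}, $U(\theta^v)=v$. So $\theta^v$ would pass and give agent~1 the payoff $v_1>u_1(\theta)$, a contradiction. Thus the expected welfare after the offer $\theta$ is $W^*$. Neither outcome of the vote has welfare above $W^*$, so each outcome of positive probability is jointly optimal. In particular, rejection has positive probability only if play without a contract is jointly optimal.
\end{proof}

\section{The Conventions Are Necessary}\label{sec:examples}

Theorem~\ref{thm:main} makes three things explicit that the original statement does not: votes do not deadlock, the conclusion concerns the contract in force, and the subgames must have equilibria. The statement is false if any of them is dropped.

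\begin{example}[Everybody Votes No]\label{ex:deadlock}
Let $M$ be the one-state game of Figure~\ref{fig:pd}(a). Fix an SPE of each $M+\theta$, and let both agents reject every offer. Let agent~1 offer a contract that consists only of a signing transfer. No agent can change the outcome by a different offer or vote, so this is an SPE. The agents play $(D,D)$ with or without the offered contract.
\end{example}

If votes are instead cast openly and in turn, backward induction shows that every SPE is deadlock-free. Our proof then applies unchanged to all SPEs.

\begin{example}[An Offer Made to Be Refused]
In a one-state game, each of two agents earns $1$ for playing $C$ and $0$ for playing $D$. Play without a contract is optimal, so $v_1=d_1$ in the equilibrium built for Claim~1. Agent~1 may therefore just as well offer a contract under which agent~2 pays it $2$ for playing $C$. This offer is refused, and actual play is optimal. Play under the offered contract would have been $(C,D)$.
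\end{example}

\begin{example}[Subgames Without Equilibria]\label{ex:infinite}
Suppose $A_2$ contains distinct actions $b_1,b_2,\dots$. Some contract makes the reward of agent~2 equal to $1-1/k$ for playing $b_k$, and $0$ for any other action. Under it agent~2 has no best response, so $M^{\mathcal C}$ has no SPE. With finite action sets and a continuum of states, $M$ itself may have no equilibrium in policies $S\to\Delta(A_j)$ \citep[first example]{levy}.
\end{example}

\section{Related Work}\label{sec:related}

We first compare with the earlier proofs, and then trace the ideas we borrow from Economics and Computer Science.

The model and the theorem are due to \citet{conference}, who state a version with capped transfers, and to \citet{haupt}, whose statement we follow. We know of no other proofs. The first paper bounds the proposer's payoff, attains the bound with a contract that leaves the other agents indifferent, and argues separately that they cannot reject all such contracts. The second derives the theorem from a statement about partially observable games. It uses a signing bonus and a forcing contract that fines a deviation detected at time $t$ by $R_{\max}/(\gamma^t(1-\gamma))$, where $R_{\max}$ bounds the rewards.

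Our proof of Claim~1 keeps their plan of bounding the proposer's payoff and attaining the bound. It is simpler than theirs in three other places. First, the wage contract cancels the employees' rewards, so no fine has to be compared with a continuation value; any positive deduction would do. Second, Claim~2 uses an offer that strictly benefits everybody, so indifference never arises and the proposer's equilibrium payoff need not be computed. Third, Lemma~\ref{lem:wage} covers all equilibria under the contract at once. The forcing argument in \citet{haupt} checks that obedience is \emph{an} equilibrium, which by itself does not give Claim~2 (Example~\ref{ex:partial} below).

The economic ideas are classical. \citet{alchian} describe the firm as a team whose residual claimant pays the other members. \citet{holmstrom} shows how a principal who absorbs the budget imbalance restores a team's incentives; here the proposer plays that role. That an inefficient outcome invites a bargain which all parties prefer is the argument of \citet{coase}. Excluding dominated votes is standard in bargaining theory \citep{baron}.

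In Computer Science, \citet{monderer} use an outsider's payments to make a target profile dominant, and \citet{ivanov} study a paying principal in Markov games. \citet{mcmahan} make a policy dominant in a Markov game with rewards proportional to the indicator of the target action, which is the form our employees' rewards take. The protocol also matters: \citet{jackson} show that simultaneous unilateral promises of side payments need not give efficiency. \citet{geffner} and \citet{liu} sustain efficient play in normal-form games through staged commitments and mediated offers, respectively.

\section{Discussion}\label{sec:discussion}

\subsection{Limitations of Wage Contracts}

Writing a wage contract requires the reward function and an optimal policy, so the proof says nothing about learning. Enforcing it requires the state and all actions. We therefore make no claim under partial observability. Theorem~2 of \citet{haupt} asserts the same conclusions when contracts can only detect unilateral deviations from an optimal profile. That ability is not enough for Claim~2.

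\begin{example}[Hiding in a Crowd]\label{ex:partial}
In a one-state game, three agents each earn $1$ if all play $C$, and $0$ if anybody plays $D$. Contracts see the action profile if at most one agent plays $D$, and a blank symbol otherwise. Unilateral deviations from $(C,C,C)$ are as visible as under full observation, so a forcing contract makes cooperation an equilibrium. Yet always playing $(D,D,D)$ is an equilibrium under every contract, since no single agent can change the rewards or the observation. Use this continuation throughout, with votes as in Claim~1. Then $d=0$ and $\sum_jU_j(\theta)=0$, so every accepted contract has $U(\theta)=0$ and every offer is optimal. This is a deadlock-free SPE with welfare $0$, whereas $W^*=3/(1-\gamma)$.
\end{example}

\subsection{Fairness}

In the equilibrium built for Claim~1 the proposer takes the whole gain from contracting, as it does in \citet{haupt}. By Lemma~\ref{lem:wage}, every other division of $W^*$ can be enforced just as well. The inequality thus comes from one agent's exclusive right to make an offer, and is not needed to sustain optimal play.

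\appendix
\section{Omitted Proofs}

For completeness we give the standard proofs of the two classical facts. Fact~\ref{fact:spe} is used only for Claim~1. No proof of that claim can avoid it, since an SPE of $M^{\mathcal C}$ restricts to an SPE of $M$.

\begin{proof}[Proof of Fact~\ref{fact:opt}]
Let $r=\sum_jR_j$. The right-hand side of
\begin{equation}\label{eq:bellman}
F(s)=\max_{a\in A}\bigl\{r(s,a)+\gamma\,\E_{s'\sim T(s,a)}F(s')\bigr\}
\end{equation}
is a $\gamma$-contraction on bounded measurable functions, so the equation has a bounded solution $F$. Iterate \eqref{eq:bellman} $t$ times and let $t\to\infty$. This shows that the expected discounted sum of $r$ from $s$ is at most $F(s)$ under any policy, with equality if only maximizing actions are used. Let $a^*(s)$ be the first maximizer in a fixed ordering of $A$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:spe}]
We use the fixed point theorem of \citet{glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

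The set of profiles $\prod_{s,j}\Delta(A_j)$ is convex, compact and metrizable in the product topology. Finite-horizon values are continuous in $\pi$, by induction on the horizon and dominated convergence, and they converge uniformly to $V_j^\pi(s)$. Hence $V_j^\pi(s)$ is continuous in $\pi$, and so is
\[
Q_j^\pi(s,a_j)=\E_{a_{-j}\sim\pi_{-j}(s),\;s'\sim T(s,a)}\bigl[R_j(s,a)+\gamma V_j^\pi(s')\bigr].
\]
Map $\pi$ to the set of profiles that, for every $j$ and $s$, use only maximizers of $Q_j^\pi(s,\cdot)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\pi$. There $V_j^\pi(s)=\max_{a_j}Q_j^\pi(s,a_j)$ for all $j$ and $s$. This is equation \eqref{eq:bellman} for the decision problem that agent $j$ faces against $\pi_{-j}$. As in the previous proof, no policy gives agent $j$ more than $V_j^\pi(s)$ from any state $s$.
\end{proof}

\end{document}
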